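# Horizon-Free Learning for Non-Stationary Storage Control

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

In this paper, we ask how many sample trajectories are needed to learn to operate a finite store, such as an inventory, a battery or a buffer, over $H$ stages. The costs and the limits on filling and emptying are random, and every stage has its own unknown distribution. General reinforcement learning bounds require about $H/\varepsilon^2$ trajectories for an error of $\varepsilon$ per stage. The factor $H$ has been removed only in special models, such as selling one item or ordering without a capacity limit. We first derive structural properties of the empirical post-decision value functions. We then prove that empirical dynamic programming needs only $O(1/\varepsilon^2)$ trajectories, for every horizon, arbitrary random rate limits and arbitrary Lipschitz costs. This is optimal up to a constant. We extend the result to $m$ stores with coupled costs, for which the sample complexity is $m/\varepsilon^2$ up to logarithmic factors. Finally, we show that the factor $H$ returns if the disturbances are Markovian, if idling can be infeasible, or if two stores are joined by a link.

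## I. INTRODUCTION

Many systems hold a limited stock of a resource and must repeatedly decide how much to add or release. Examples include warehouses with unreliable suppliers, batteries that trade electricity, and packet buffers. Their environments are often seasonal, so each past trajectory supplies only one sample for each stage. It is therefore important to know whether a longer horizon requires more trajectories.

Learning such policies from samples has been studied in [1]-[3]. In [1], a sampling-based policy is developed for multi-period inventory control. In [2], order capacities are added, and in [3] a class of one-dimensional convex dynamic programs is treated. These works seek a relative error, and their sample sizes grow polynomially with the horizon $H$. For an additive error of $\varepsilon$ per stage, the variance-based analysis of Markov decision processes (MDPs) [4][5] gives $\tilde O(H/\varepsilon^2)$ samples per stage after discretization. Bounds linear in the horizon are proved for prophet inequalities in [6]. General MDPs with exogenous disturbances are analyzed in [7].

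Whether long horizons make learning harder was posed as an open problem in [8]. For time-homogeneous tabular MDPs, the dependence on $H$ was reduced to a logarithmic one in [9] and can be removed entirely [10]. These methods pool the data of different stages. When each stage has its own distribution, pooling is impossible, and an extra factor $H$ is necessary in general [11].

Two exceptions have recently been found. In [12], it is proved that $O(1/\varepsilon^2)$ trajectories suffice for allocating a single item to one of $H$ independent buyers. In [13], a horizon-free bound is proved for base-stock policies in uncapacitated inventory control; related bounds appear in [14][15]. Both exceptions rest on special features. The first model has a single irreversible decision, and in the second any shortfall can be replenished at once. With rate limits, decisions recur in every stage and an error in either direction can persist for $H$ stages. To our knowledge, it was not known whether the factor $H$ is then necessary, even for one product with a limited and unreliable supply.

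In this paper, we settle this question. The main observation is that the value function can be steep only when the level is hard to move, whereas a policy can exploit sampling noise only by moving the level. We make this trade-off quantitative and show that the two effects cancel. The results are compared with earlier ones in Table 1.

Table 1. Trajectories needed for normalized error $\varepsilon$ when the distributions vary across stages

| | Model | Rate limits | Trajectories |
|---|---|---|---|
| Variance-based bounds [4][5] | Finite MDP | Any | $\tilde O(H/\varepsilon^2)$ |
| Posted pricing [12] | One item | No replenishment | $O(1/\varepsilon^2)$ |
| Base-stock policies [13] | Inventory, newsvendor costs | Unlimited orders | $O(1/\varepsilon^2)$ |
| Theorems 3 and 5 | One store, Lipschitz costs | Arbitrary, random | $\Theta(1/\varepsilon^2)$ |
| Theorems 4 and 5 | $m$ stores, coupled Lipschitz costs | Arbitrary, random, separate | $\tilde\Theta(m/\varepsilon^2)$ |

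Section II formulates the problem, and Section III presents the learning algorithm. Section IV derives the structural properties and the sample complexity for one store. Section V treats multiple stores. Section VI gives the lower bounds, and Section VII concludes the paper.

## II. FORMULATING STORAGE CONTROL AS A LEARNING PROBLEM

We consider a store of capacity $B$ with a given initial level $x_0\in[0,B]$. At stage $t=1,\dots,H$, the controller observes a disturbance $\xi_t$, which takes values in an arbitrary measurable space. It then chooses a new level $x_t\in F_t(x_{t-1},\xi_t)$, where

$$F_t(x,\xi)=\{y\in[0,B]:\ -d_t(\xi)\le y-x\le b_t(\xi)\},\tag{1}$$

and pays $c_t(x_{t-1},x_t,\xi_t)$. The measurable functions $d_t,b_t,c_t$ are known. The distribution $P_t$ of $\xi_t$ is unknown. We impose three conditions.

*Assumption 1*: The disturbances $\xi_1,\dots,\xi_H$ are independent.

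*Assumption 2*: Idling is feasible, i.e. $d_t,b_t\ge0$. Without loss of generality, $d_t,b_t\le B$.

*Assumption 3*: For all $t,\xi$ and $x,y,x',y'\in[0,B]$,

$$|c_t(x,y,\xi)-c_t(x',y',\xi)|\le h|x-x'|+p\,|(y-x)-(y'-x')|.\tag{2}$$

Thus $h$ bounds the marginal cost of holding and $p$ bounds the marginal cost of moving. We assume $p+h>0$. Subtracting a term that does not depend on the decisions, we normalize $c_t(0,0,\xi)=0$. We call the problem *convex* if every $c_t(\cdot,\cdot,\xi)$ is jointly convex. We define the *throughput* as

$$Q=\min\Big\{\sum_t E\,d_t(\xi_t),\ \sum_t E\,b_t(\xi_t)\Big\}\le BH.$$

A policy $\pi$ chooses $x_t$ using $\xi_1,\dots,\xi_t$. Let $C(\pi)$ be its expected total cost, and let $C^*$ be the minimum over all policies, including those that know $P_1,\dots,P_H$.

The learner receives $N$ independent trajectories $(\xi_1^j,\dots,\xi_H^j)$, $j=1,\dots,N$. It returns a policy $\hat\pi$, which is run on fresh disturbances. Its *excess cost* is $E\,C(\hat\pi)-C^*$.

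## III. POST-DECISION STATE BASED LEARNING

We call $x_t$ the post-decision state, since it is reached after the decision at stage $t$ and before the next disturbance [16]. We write $P_tf$ for the expectation of $f(\xi)$ under $P_t$. The Bellman equations are $V_H=0$ and

$$J_t(x,\xi)=\min_{y\in F_t(x,\xi)}\big[c_t(x,y,\xi)+V_t(y)\big],\qquad V_{t-1}(x)=P_tJ_t(x,\cdot),\tag{3}$$

and we have $C^*=V_0(x_0)$.

The disturbance does not depend on the level, so one sample can be used at all levels at once. This is the batch update of [17]. Let $\hat P_t$ be the empirical distribution of $\xi_t^1,\dots,\xi_t^N$. We analyze the following standard procedure.

Algorithm 1: Empirical dynamic programming

---
**Initialize**: $\hat V_H=0$.

**For** $t=H,\dots,1$, set

$$\hat J_t(x,\xi)=\min_{y\in F_t(x,\xi)}\big[c_t(x,y,\xi)+\hat V_t(y)\big],\qquad \hat V_{t-1}(x)=\hat P_t\hat J_t(x,\cdot).$$

**Output**: the policy that chooses a minimizer in $\hat J_t(x_{t-1},\xi_t)$ at each stage $t$.

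---

To allow for numerical error, we call a policy *$\delta$-greedy* if each of its decisions is feasible and attains this minimum within $\delta$. The sampling error of stage $t$ is the function

$$\eta_t(x)=(P_t-\hat P_t)\hat J_t(x,\cdot).\tag{4}$$

The function $\hat J_t$ depends only on the samples of stages after $t$. Hence, for fixed $x$, the errors $\eta_H(x),\dots,\eta_1(x)$ are martingale differences in reversed time.

**Theorem 1**: If $x_0,\dots,x_H$ is the trajectory of a $\delta$-greedy policy $\hat\pi$ on fresh disturbances, then

$$E\,C(\hat\pi)-C^*\le H\delta+E\sum_{t=1}^H\big[\eta_t(x_{t-1})-\eta_t(0)\big].\tag{5}$$

Proof: See Appendix A.

The sum in Eq. (5) need not have mean zero. The level $x_{t-1}$ was chosen using the samples of stage $t$, so the policy steers toward levels where those samples are optimistic. Our task is to bound the total effect of this steering.

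## IV. HORIZON-FREE LEARNING FOR ONE STORE

### A. Structural properties of the empirical value functions

We divide the horizon into blocks. The blocks are deterministic and are used only in the analysis. Let $\tau_0=0$. Given $\tau_{k-1}<H$, let $\tau_k$ be the first stage at which both

$$\sum_{\tau_{k-1}<t\le\tau_k}E\,d_t\ge4B\qquad\text{and}\qquad\sum_{\tau_{k-1}<t\le\tau_k}E\,b_t\ge4B,\tag{6}$$

or let $\tau_k=H$ if there is no such stage. Block $k$ is $I_k=\{\tau_{k-1}+1,\dots,\tau_k\}$, and its length is $n_k$.

The number $K$ of blocks satisfies $K\le\min\{H,\ 1+Q/(4B)\}$. In every block, at least one of the two sums in (6) is at most $5B$. We write $E_k$ for expectation conditional on the samples of stages after $\tau_k$. A prime denotes the derivative with respect to the level.

**Theorem 2**: Under Assumptions 1-3, the following hold.

(i) There are random variables $\Lambda_k\ge p+hn_k$, each determined by the samples after $\tau_k$, such that $\hat V_t$, $\hat V_{t-1}$ and $\hat J_t(\cdot,\xi)$ are $\Lambda_k$-Lipschitz for all $t\in I_k$ and all $\xi$. Moreover,

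$$\sum_{k=1}^K E\Lambda_k\le pK+5hH.$$

(ii) Every feasible policy, however it depends on the samples, satisfies

$$E_k\sum_{t\in I_k}|x_t-x_{t-1}|\le11B.$$

(iii) Let $\mathcal V_k=\sum_{t\in I_k}E_k\int_0^B\operatorname{Var}_{\xi\sim P_t}\big(\hat J_t'(z,\xi)\big)\,dz$. If $N\ge2$, then

$$\mathcal V_k\le2B\Lambda_k^2+4B\Lambda_k(p+h)n_k.$$

If the problem is convex, then $\mathcal V_k\le48B\Lambda_k^2$ for every $N\ge1$.

Proof: See Appendix B.

A single slope can be of order $hH$. Statement (i) shows that the slopes of all blocks together are of the same order, apart from $p$ per block. Statement (iii) improves on the trivial bound $n_kB\Lambda_k^2$. In the convex case, a whole block has no more variance, up to a constant, than one stage could have.

### B. Sample complexity of empirical dynamic programming

**Theorem 3**: Under Assumptions 1-3, for all distributions $P_1,\dots,P_H$ and all $N\ge2$, every $\delta$-greedy policy satisfies

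$$E\,C(\hat\pi)-C^*\le\frac{(15p+67h)BH}{\sqrt N}+H\delta.\tag{7}$$

If the problem is convex, then for all $N\ge1$,

$$E\,C(\hat\pi)-C^*\le\frac{36pB+9pQ+180hBH}{\sqrt N}+H\delta.\tag{8}$$

Proof: See Appendix C. For each level $z$, the policy collects the martingale $\sum_t\eta_t'(z)$ only while it stays above $z$. To gain much from this martingale it must cross $z$ often. The integral over $z$ of the number of crossings is the distance travelled, which Theorem 2(ii) bounds.

By Eq. (7), $O(1/\varepsilon^2)$ trajectories give an excess cost of at most $\varepsilon(p+h)B$ per stage. This number does not depend on $H$, even logarithmically. If the policy is refitted after each of $T$ episodes, summing Eq. (7) gives a regret of $O((p+h)BH\sqrt T)$ without any exploration.

The tolerance $\delta$ permits a finite representation of the value functions. After each backward step, we may replace the function by a piecewise linear interpolant with uniform error at most $\delta_0$, as is done for concave value functions in [17]. A backward step does not expand the maximum norm. The errors therefore add up to at most $H\delta_0$, and the resulting policy is $2H\delta_0$-greedy.

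By the argument for Eq. (10) below, all functions involved are $(p+hH)$-Lipschitz. Hence $\lceil(p+hH)B/\delta_0\rceil$ pieces suffice, and the algorithm performs polynomially many one-dimensional minimizations.

### C. Comparison with other representative results

(i) *Capacitated inventory.* Consider a lost-sales system with random supply capacity, a Lipschitz ordering cost, a non-negative unit holding cost and a constant penalty $\rho\ge0$ per lost sale. Each period consists of two stages. In the ordering stage, $d_t=0$ and $b_t$ is the available supply. In the selling stage, $b_t=0$ and $d_t$ is the demand.

Backward induction shows that $V_t(x)+\rho x$ and $\hat V_t(x)+\rho x$ are non-decreasing. Selling as much as possible is therefore both optimal and greedy, so the usual model with automatic sales is covered. Eq. (7) improves the general bound $\tilde O(H/\varepsilon^2)$ to $O(1/\varepsilon^2)$. The horizon-free bound in [13] allows correlated demands, with the best base-stock policy as its benchmark, but it requires unlimited orders.

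(ii) *Energy and commodity storage.* Random prices and random charging limits fit Eq. (1) directly. Eq. (7) does not need convexity, so it also covers nonlinear conversion losses and quantity discounts. The optimal policy need not be a threshold policy.

(iii) *Selling identical items.* Let $x_0=B$ be an integer, and let $d_t=1$, $b_t=0$ and $c_t=\xi_t(y-x)$ with $\xi_t\in[0,1]$. Then $p=1$ and $h=Q=0$. The value functions have integer breakpoints, so the greedy decisions can be taken integral. Eq. (8) bounds the total loss by $36B/\sqrt N$ for any number of buyers. The case $B=1$ recovers the rate of [12] in expectation. The reversed-time martingale (4) generalizes the scalar martingale used there.

## V. LEARNING FOR MULTIPLE STORES

We now consider $m$ stores, normalized so that $B=p=h=1$. The level is a vector $x\in[0,1]^m$. Store $i$ has its own limits

$$-d_t^i(\xi)\le y^i-x^i\le b_t^i(\xi),\qquad d_t^i,b_t^i\in[0,1].$$

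Within a stage, the limits of different stores may be arbitrarily correlated. The cost may couple the stores in any way, subject to Eq. (2) with absolute values of vectors replaced by $\ell_1$ norms. The total cost is then of order $mH$. Algorithm 1 and Theorem 1 apply without change.

**Theorem 4**: Let $L=\lceil\log_2(2mH^3N)\rceil$. There is an absolute constant $C_0$ such that every $\delta$-greedy policy satisfies

$$E\,C(\hat\pi)-C^*\le C_0\,mH\,L^{5/2}\sqrt{m/N}+H\delta.\tag{9}$$

Proof: See Appendix D.

Hence $O(m\varepsilon^{-2}\log^5(2mH/\varepsilon))$ trajectories give an error of $\varepsilon$ per store and per stage. The stores may move on very different time scales, and these need not be known. Theorem 4 concerns the number of samples only; we do not claim a running time polynomial in $m$.

## VI. LOWER BOUNDS

### A. Optimality of the rates

**Theorem 5**: There is an absolute constant $c_0>0$ with the following property. For all $m,N\ge1$ and $H\ge2$, every learner has excess cost at least

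$$c_0\,mH\min\{1,\sqrt{m/N}\}$$

on some instance of the model in Section V.

Proof: See Appendix E.

Thus Eq. (7) is optimal up to a constant when $p=h$, and Eq. (9) is optimal up to its logarithmic factors.

### B. Necessity of the assumptions

**Theorem 6**: Let $B=p=h=1$, and make any one of the following changes to the model.

(a) There is one store, and the disturbances form a two-state Markov chain.

(b) There is one store, and some moves are forced, with the resulting level clipped to $[0,B]$.

(c) There are two stores with linear costs, joined by a randomly available link that transfers stock from one to the other.

Then, for all $H\ge4$ and $N\ge1$, every learner has excess cost at least $c_1H\min\{1,\sqrt{H/N}\}$ on some instance, where $c_1>0$ is an absolute constant.

Proof: See Appendix F.

In each case, $\Omega(H/\varepsilon^2)$ trajectories are necessary for small $\varepsilon$. Hence low dimension, convexity and exogenous noise do not by themselves imply horizon-free learning.

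## VII. CONCLUSIONS

In this paper, we have shown that a rate-limited store can be learned from $\Theta(1/\varepsilon^2)$ trajectories, however long the horizon and however the distributions vary. Empirical dynamic programming attains this rate without tuning. For $m$ stores with separate limits, the answer is $\tilde\Theta(m/\varepsilon^2)$.

Our guarantees are additive, hold in expectation, and assume that the disturbances are fully observed. We have not removed the logarithmic factors for $m\ge2$. Censored observations and fixed ordering costs also remain to be studied.

## Appendix

*Appendix A: Proof of Theorem 1*

We first show by backward induction that $E\hat V_t\le V_t$ pointwise. This is clear for $t=H$. The samples of stage $t$ are independent of $\hat V_t$, and the expectation of a minimum is at most the minimum of the expectations. Hence

$$E\hat V_{t-1}(x)\le P_t\min_{y\in F_t(x,\cdot)}\big[c_t(x,y,\cdot)+E\hat V_t(y)\big]\le V_{t-1}(x).$$

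Next, a $\delta$-greedy policy satisfies

$$c_t(x_{t-1},x_t,\xi_t)\le\delta+\hat J_t(x_{t-1},\xi_t)-\hat V_t(x_t).$$

Given the samples and the earlier disturbances, $\hat J_t(x_{t-1},\xi_t)$ has mean $\hat V_{t-1}(x_{t-1})+\eta_t(x_{t-1})$. Summing over $t$ gives

$$E\,C(\hat\pi)\le H\delta+E\hat V_0(x_0)+E\sum_t\eta_t(x_{t-1}).$$

The theorem follows from $E\hat V_0(x_0)\le C^*$ and $E\eta_t(0)=0$. ∎

*Appendix B: Proof of Theorem 2*

*Statement (i).* The functions $\hat V_t$ and $\hat J_t(\cdot,\xi)$ are continuous by induction, since the feasible interval varies continuously with the level. Let $\partial^+$ denote the upper right Dini derivative. Define

$$s_t(z)=(\partial^+\hat V_t(z)-p)_+\quad(0\le z<B),\qquad s_t(z)=0\quad(z<0).$$

Fix $\xi$ and $z\in[0,B)$, and let $y$ be a minimizer in $\hat J_t(z,\xi)$. Consider the level $z+\epsilon$ for small $\epsilon>0$.

- If $y>z-d_t$, then $y$ is still feasible, and its cost rises by at most $(p+h)\epsilon$.
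- If $y=z-d_t$, then $y+\epsilon$ is feasible, and the objective rises by at most $h\epsilon+\hat V_t(y+\epsilon)-\hat V_t(y)$.

In both cases,

$$\partial^+\hat J_t(z,\xi)\le p+h+s_t(z-d_t(\xi)).\tag{10}$$

Averaging gives $s_{t-1}(z)\le h+\hat P_t\,s_t(z-d_t(\cdot))$. Let $\hat P$ be the product of the empirical distributions, and let $\|\cdot\|$ be the supremum norm. Iterating, we obtain for $t\le t'$

$$\|s_t\|\le h(t'-t)+\hat P(d_{t+1}+\dots+d_{t'}<B)\,\|s_{t'}\|.\tag{11}$$

The reflection $x\mapsto B-x$ interchanges $d_t$ and $b_t$. It yields functions $\bar s_t$ that control the negative slopes in the same way. A continuous function whose Dini derivative is everywhere at most $\Lambda$ has all its difference quotients at most $\Lambda$. Therefore the Lipschitz claims hold with

$$\Lambda_k=p+hn_k+\ell_k,\qquad\ell_k=\|s_{\tau_k}\|+\|\bar s_{\tau_k}\|.$$

For $k<K$, the sum $\sum_{t\in I_k}d_t$ has mean $\nu\ge4B$ and variance at most $B\nu$. Chebyshev's inequality gives

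$$P\Big(\sum_{t\in I_k}d_t<B\Big)\le\frac{B\nu}{(\nu-B)^2}\le\frac12,\tag{12}$$

and the same holds for $b_t$.

For any fixed event $A$, we have $E\hat P(A)=P(A)$. Also, the samples of block $k$ are independent of the later samples. Eqs. (11) and (12) therefore give

$$E\ell_{k-1}\le2hn_k+\tfrac12E\ell_k.$$

This holds for $k=K$ as well, since $\ell_K=0$. Summing gives $\sum_kE\ell_k\le4hH$, which proves (i).

*Statement (ii).* Within a block, the total upward and downward movements differ by at most $B$. Hence every feasible trajectory satisfies

$$\sum_{t\in I_k}|x_t-x_{t-1}|\le B+2\min\Big\{\sum_{t\in I_k}d_t(\xi_t),\ \sum_{t\in I_k}b_t(\xi_t)\Big\}.$$

The right side is independent of the samples and has mean at most $11B$.

*Statement (iii).* Write $\Lambda=\Lambda_k$. All functions are Lipschitz, so their derivatives exist almost everywhere, and Fubini's theorem justifies the interchanges below. Integrals are over $z\in[0,B]$.

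For the general bound, extend $\hat V_t'$ by zero outside $[0,B]$, and set

$$\phi(z)=\max\big\{(\hat V_t'(z-d_t))_+,\ (-\hat V_t'(z+b_t))_+\big\}.$$

The positive and negative parts of $\hat V_t'$ are each translated, so $\int\phi^2\le\int(\hat V_t')^2$. By Eq. (10) and its reflection, $|\hat J_t'|\le p+h+\phi$. Both $|\hat J_t'|$ and $\phi$ are at most $\Lambda$. Hence

$$\int(\hat J_t')^2\le\int(\hat V_t')^2+2B\Lambda(p+h).$$

Given the samples after $t$, the derivative $\hat V_{t-1}'(z)$ is an average of $N$ independent copies of $\hat J_t'(z,\xi)$. Its conditional second moment is thus $P_t(\hat J_t')^2-(1-1/N)\operatorname{Var}(\hat J_t')$. It follows that

$$\Big(1-\frac1N\Big)E_k\int\operatorname{Var}(\hat J_t')\le E_k\int(\hat V_t')^2-E_k\int(\hat V_{t-1}')^2+2B\Lambda(p+h).$$

Summing over $I_k$ and using $1-1/N\ge1/2$ proves the first bound.

Now suppose that the problem is convex. Partial minimization and averaging preserve convexity, so every $\hat V_t$ is convex. By reflection, we may assume $\sum_{t\in I_k}E\,d_t\le5B$.

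If $z>d_t$, a minimizer $y$ at $z$ satisfies $y\ge z-d_t>0$. The choice $y-\epsilon$ is then feasible from $z-\epsilon$. Together with convexity, this gives, for almost every such $z$,

$$\hat J_t'(z,\xi)\ge\hat V_t'(z-d_t)-h.$$

Let $a$ be the non-decreasing function that equals $\hat V_t'$ on $[0,B]$ and $-\Lambda$ to the left of zero. Then $\hat J_t'(z,\xi)\ge a(z-d_t)-h$ for almost all $z\in[0,B]$. Consequently,

$$\int(\hat V_t'-\hat J_t')_+\le hB+\int[a(z)-a(z-d_t)]\,dz\le hB+2\Lambda d_t.$$

The signed differences telescope:

$$\sum_{t\in I_k}E_kP_t\int(\hat J_t'-\hat V_t')=E_k\int(\hat V_{\tau_{k-1}}'-\hat V_{\tau_k}')\le2B\Lambda.$$

Using $|u|=u+2(-u)_+$ and $hn_k\le\Lambda$, we obtain

$$\sum_{t\in I_k}E_kP_t\int|\hat J_t'-\hat V_t'|\le2B\Lambda+2hBn_k+20B\Lambda\le24B\Lambda.$$

Finally, $\operatorname{Var}(\hat J_t')\le P_t(\hat J_t'-\hat V_t')^2\le2\Lambda P_t|\hat J_t'-\hat V_t'|$. This proves the second bound. ∎

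*Appendix C: Proof of Theorem 3*

We use a martingale form of the known relation between two-sided reflection and truncated variation [18]. We include its proof.

**Lemma**: Let $\zeta_n,\dots,\zeta_1$ be square-integrable martingale differences, in this order, and let $\mu>0$. There is a random variable $R$ with $ER\le\sum_tE\zeta_t^2/(2\mu)$ such that, simultaneously for all $\chi_0,\dots,\chi_{n-1}\in[0,1]$,

$$\sum_{t=1}^n\zeta_t\chi_{t-1}\le R+\mu\Big(1+\sum_{t=1}^{n-1}|\chi_t-\chi_{t-1}|\Big).$$

Proof: Let $M_n=0$, and let $M_{t-1}$ be the projection of $M_t+\zeta_t$ onto $[-\mu,\mu]$. Set $r_t=M_t+\zeta_t-M_{t-1}$ and $R=\sum_t|r_t|$. Since $M_{t-1}r_t=\mu|r_t|$, we have

$$(M_t+\zeta_t)^2\ge M_{t-1}^2+2\mu|r_t|.$$

We take expectations, use $E[M_t\zeta_t]=0$, and sum. This gives the bound on $ER$. Summation by parts gives

$$\sum_t\zeta_t\chi_{t-1}=\sum_tr_t\chi_{t-1}+M_0\chi_0+\sum_{t=1}^{n-1}M_t(\chi_t-\chi_{t-1}),$$

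and the claim follows from $|M_t|\le\mu$. ∎

Fix a block $k$ and condition on the samples after $\tau_k$. For almost every $z$, apply the lemma to this block with

$$\zeta_t=\eta_t'(z),\qquad\chi_t=\mathbf 1\{x_t>z\},\qquad\mu=\Lambda_k/\sqrt N.$$

The lemma holds for all sequences $\chi$ simultaneously, so $\chi$ may depend on the samples. We have

$$\int\zeta_t\chi_{t-1}\,dz=\eta_t(x_{t-1})-\eta_t(0),\qquad\int|\chi_t-\chi_{t-1}|\,dz=|x_t-x_{t-1}|.$$

Moreover, $\sum_{t\in I_k}E_k\int\zeta_t^2\,dz=\mathcal V_k/N$. Integrating over $z$ and using Theorem 2(ii), we obtain

$$E_k\sum_{t\in I_k}\big[\eta_t(x_{t-1})-\eta_t(0)\big]\le\frac1{\sqrt N}\Big(\frac{\mathcal V_k}{2\Lambda_k}+12B\Lambda_k\Big).$$

By Theorem 2(iii), the expression in parentheses is at most $13B\Lambda_k+2B(p+h)n_k$. In the convex case, it is at most $36B\Lambda_k$.

We now sum over the blocks and apply Theorem 2(i) and Theorem 1. The bound $K\le H$ gives Eq. (7), and the bound $K\le1+Q/(4B)$ gives Eq. (8). ∎

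*Appendix D: Proof of Theorem 4*

Here $C$ denotes an absolute constant that may change between occurrences. Since $|c_t|\le2m$, the excess cost is at most $4mH$. We may therefore assume that $\gamma:=\sqrt{mL/N}\le1$.

*Step 1: Slopes.* For each store $i$, form its own blocks $I_{i,k}$ by Eq. (6). The proof of Eq. (10) perturbs only one coordinate, and the stores have separate limits. Hence Eqs. (10)-(12) hold for each coordinate, when $s_t(z)$ is defined as a supremum over the other coordinates. Theorem 2(ii) also holds for each store. In particular, every coordinate slope of $\hat J_t$ is always at most $H+1$ in absolute value.

Let $\lambda_{i,k}$ be three times the total length of those blocks $k,\dots,k+L$ of store $i$ that exist. Then

$$3H\le\sum_k\lambda_{i,k}\le3(L+1)H.$$

Let $k(i,t)$ be the block of store $i$ that contains $t$, and define

$$\rho_t(x,x')=\sum_i\lambda_{i,k(i,t)}|x^i-x'^i|.$$

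Call a pair $(i,k)$ *bad* if block $k+L+1$ of store $i$ exists and the following holds: with $\hat P$-probability greater than $1/H$, the limits $d_t^i$ sum to less than 1 over blocks $k+1,\dots,k+L$, or the same is true of $b_t^i$. By Eq. (12), independence and Markov's inequality, a pair is bad with probability at most $2H2^{-L}$.

Let $G_t$ be the event that no pair $(i,k(i,t))$ is bad. It depends only on the samples after $t$. On $G_t$, Eqs. (10) and (11) show that $\hat V_t$ and all $\hat J_t(\cdot,\xi)$ are 1-Lipschitz with respect to $\rho_t$. All the events $G_t$ hold except with probability at most $2mH^22^{-L}\le1/(HN)$.

*Step 2: The gain from moving.* For a path $v=(v_1,\dots,v_H)$ in $[0,1]^m$, define

$$W(v)=\sum_{i,k}\lambda_{i,k}\Big(1+\sum_{t:\ t,t+1\in I_{i,k}}|v_{t+1}^i-v_t^i|\Big)\ge3mH.$$

Let $g_t(x,\xi)=\hat V_t(x)+m-\hat J_t(x,\xi)$. Idling is feasible and costs at most $m$, so $g_t\ge0$. We also have

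$$\eta_t=(\hat P_t-P_t)g_t,\qquad\hat P_tg_t=\hat V_t-\hat V_{t-1}+m.$$

When all $G_t$ hold, summation by parts and $|\hat V_0|\le2mH$ give

$$\sum_t\hat P_tg_t(v_t,\cdot)\le3mH+\sum_{t<H}\rho_t(v_t,v_{t+1})\le2W(v).\tag{13}$$

*Step 3: Approximating the trajectory.* Let $u_t$ be $x_{t-1}$ with each coordinate rounded down to a multiple of $1/(HN)$. Rounding changes the sum in Eq. (5) by at most $4mH/N$. It adds at most 1 to the movement of a store within a block. Writing $W=W(u)$, Theorem 2(ii) gives $EW\le39m(L+1)H$.

For each integer power $r$ of two, construct a path $u^{(r)}$ as follows. Before each block $I_{i,k}$, reset coordinate $i$ to zero. At each stage of the block, retain its value unless this differs from $u_t^i$ by more than $r/\lambda_{i,k}$. In that case, *update* it to $u_t^i$.

Within a block, the update sizes sum to at most 1 plus the movement of $u^i$. Therefore:

- $u^{(r)}$ has at most $W/r$ updates;
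- $W(u^{(r)})\le2W$;
- $\rho_t(u_t,u_t^{(r)})\le mr$ for every $t$.

For $r\le1/(HN)$ we have $u^{(r)}=u$, and for $r\ge3H$ we have $u^{(r)}=0$. Only $O(L)$ values of $r$ are needed to pass from one to the other.

*Step 4: Chaining.* Fix one such $r$ and two deterministic paths $v,v'$ with $\rho_t(v_t,v_t')\le3mr$ for all $t$. Set

$$Y_t(\xi)=\mathbf 1_{G_t}\big[g_t(v_t,\xi)-g_t(v_t',\xi)\big],\qquad\theta=\frac{\gamma}{12mr}.$$

Then $|Y_t|\le6mr$ and $|\theta Y_t|\le1/2$. We use the inequality $e^{a-a^2}\le1+a$ for $a\ge-1/2$ [19]. Conditioning in reversed time gives

$$E\exp\Big(N\theta\sum_t(\hat P_t-P_t)Y_t-N\theta^2\sum_t\hat P_tY_t^2\Big)\le1.$$

An update is specified by its path, store, stage and value. The number of pairs of paths described by $n\ge1$ updates in total is thus at most $(2mH(HN+1))^n\le4^{Ln}$. We apply Markov's inequality and a union bound over $r$, $n$ and the pairs. Except with probability $1/(HN)$, all these pairs satisfy

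$$\sum_t(\hat P_t-P_t)Y_t\le\theta\sum_t\hat P_tY_t^2+\frac{CnL}{N\theta}.\tag{14}$$

For $n=0$, both sides vanish.

Suppose that Eq. (14) and all $G_t$ hold. Take $v=u^{(r)}$ and $v'=u^{(2r)}$, so that $n\le3W/(2r)$. Since $g_t\ge0$, we have

$$Y_t^2\le6mr\,\big[g_t(v_t,\cdot)+g_t(v_t',\cdot)\big].$$

Eqs. (13) and (14) now give

$$\sum_t\big[\eta_t(u_t^{(r)})-\eta_t(u_t^{(2r)})\big]\le4\gamma W+\frac{CmLW}{N\gamma}\le C\gamma W.$$

Summing over $r$ gives $\sum_t[\eta_t(u_t)-\eta_t(0)]\le CL\gamma W$.

The remaining event has probability at most $2/(HN)$, and on it this sum is at most $2mH(H+1)$. Taking expectations and applying Theorem 1 proves Eq. (9). ∎

*Appendix E: Proof of Theorem 5*

By Hoeffding's inequality, a Hamming ball of radius $m/4$ contains at most a fraction $e^{-m/8}$ of $\{0,1\}^m$. A maximal packing therefore gives a set $\mathcal C\subseteq\{0,1\}^m$ of $M\ge\max\{2,e^{m/8}\}$ points at pairwise distance at least $m/4$.

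Let all rate limits equal 1. Let $\xi_t=(\xi_{t,a})_{a\in\mathcal C}$ consist of independent signs, and set

$$c_t(x,y,\xi_t)=-\sum_{a\in\mathcal C}\xi_{t,a}\big(m/8-\|x-a\|_1\big)_+.$$

The terms are non-zero on disjoint sets, so $c_t$ is 1-Lipschitz.

Independently for each stage, choose a hidden point $a_t$ uniformly from $\mathcal C$. Its sign has mean $\gamma=\min\{1,\sqrt{\ln M/(8N)}\}$, and all other signs have mean zero. For $t\ge2$, the optimal policy chooses $x_{t-1}=a_t$ and earns $\gamma m/8$.

Let $\alpha$ be the probability that $a_t$ is the point of $\mathcal C$ nearest to the learner's $x_{t-1}$, with ties broken in a fixed way. The learner earns at most $\alpha\gamma m/8$ at stage $t$. If all signs of stage $t$ were unbiased, this probability would be $1/M$.

Let $\mathrm{kl}$ denote the binary relative entropy. The data processing inequality gives

$$\mathrm{kl}(\alpha,1/M)\le N\gamma^2\le\tfrac18\ln M.$$

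For every $M\ge2$, we have $\mathrm{kl}(3/4,1/M)\ge\frac16\ln M$. Hence $\alpha\le3/4$. The average excess cost is at least $(H-1)\gamma m/32$, which proves the theorem. ∎

*Appendix F: Proof of Theorem 6*

We hide one decision behind each of many rare events, a device also used in the revenue lower bound of [12]. Set

$$n=\lfloor H/4\rfloor,\qquad q=\frac1{30n},\qquad\gamma=\min\Big\{\frac12,\sqrt{\frac n{8N}}\Big\}.$$

Draw $\sigma\in\{-1,1\}^n$ uniformly. Given $\sigma$, let $Z_1,\dots,Z_n$ be independent Bernoulli variables with means $q_j=q(1+\gamma\sigma_j)$. We say that an *event* occurs in round $j$ if $Z_j=1$.

Each instance starts empty. It consists of $n$ rounds, followed by $n$ reward stages in which no move is possible. Any remaining stages have zero cost.

(a) The disturbance is *open* until the first event and *closed* afterwards. In round $j$, if it is open, the controller chooses any level $u_j\in[0,1]$ and pays $\kappa_ju_j$. Then $Z_j$ is drawn. While it is closed, the level is frozen and nothing is paid. Each reward stage earns the level if the disturbance is closed, and zero otherwise. Let $v_j=u_j$ if round $j$ is open, and $v_j=0$ otherwise.

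(b) We take $B=3$; dividing levels and costs by 3 then gives $B=1$. A round has three stages. First, a move of $-1$ is forced. Second, the controller may move up by at most 1. Third, it pays $\kappa_j\min\{x,(2-x)_+\}$ at its current level $x$, and a move of $+2$ is forced if $Z_j=1$. Each reward stage earns $(x-2)_+$.

If no earlier event has occurred, let $v_j\in[0,1]$ be the level after the second stage; otherwise, let $v_j=0$. The payment in round $j$ is at least $\kappa_jv_j$. The final reward is zero if there is no event, at most $nv_j$ if the only event is in round $j$, and at most $n$ if there are several events. Moving up fully in every round after the first event attains all these bounds.

(c) A round has two stages. First, the controller sets the first store to any level $v_j\in[0,1]$. Second, it pays $\kappa_jv_j$ and, if $Z_j=1$, may transfer stock to the second store. The second store cannot otherwise change. Each reward stage earns the level of the second store, so the final reward is at most $n\sum_jv_jZ_j$.

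In cases (a) and (c), let $\omega_j=\bar\omega_j=1$ and $A(\sigma)=0$. In case (b), let

$$\omega_j=\prod_{i>j}(1-q_i),\qquad\bar\omega_j=(1-q)^{n-j},\qquad A(\sigma)=nP\Big(\sum_jZ_j\ge2\ \Big|\ \sigma\Big).$$

We choose $\kappa_j=nq\bar\omega_j$, which does not depend on $\sigma$.

Given $\sigma$, the variable $v_j$ is independent of $Z_j,\dots,Z_n$. In all three cases, the expected net reward given $\sigma$ is therefore at most

$$A(\sigma)+\sum_j(nq_j\omega_j-\kappa_j)E[v_j\mid\sigma]=A(\sigma)+\frac\gamma{30}\sum_j(\sigma_j+e_j)E[v_j\mid\sigma],\tag{15}$$

where $e_j=\sigma_j(\omega_j-1)+(\omega_j-\bar\omega_j)/\gamma$. Since $1-\omega_j\le3nq/2$ and $|\omega_j-\bar\omega_j|\le nq\gamma$, we have $|e_j|\le1/10$.

A controller that knows $\sigma$ can choose $v_j=1$ when $\sigma_j=1$ and no event has yet occurred, and $v_j=0$ otherwise. It attains equality in Eq. (15). The probability of no earlier event is at least $0.95$. Its average net reward thus exceeds $EA(\sigma)$ by at least

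$$\frac{\gamma n}{30}\cdot\frac12\cdot0.9\cdot0.95\ge0.4\cdot\frac{\gamma n}{30}.$$

We may give the learner $N$ independent copies of the whole vector $Z$, since these determine its training data. Before it chooses $v_j$, only the $N$ copies of $Z_j$ carry information about $\sigma_j$. The relative entropy between the two laws of one copy is at most $16q\gamma^2$. By Pinsker's inequality, the two laws of the $N$ copies have total variation distance at most $\sqrt{8Nq\gamma^2}\le1/5$.

Hence $E[\sigma_jv_j]\le1/10$. By Eq. (15), the learner's average net reward exceeds $EA(\sigma)$ by at most $0.2\,\gamma n/30$. For some $\sigma$, its excess cost is therefore at least $\gamma n/150$, or a third of this after the rescaling in case (b). ∎
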